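\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Frank--Wolfe oracle for star-convex functions:\\ lower bounds in fixed dimension and a separation from convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
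\maketitle

\begin{abstract}
With the diminishing stepsize, the Frank--Wolfe algorithm sees the objective only through the solutions of its linear subproblems, and it attains the rate $\mathcal{O}(1/T)$ on star-convex functions with $L$-Lipschitz gradient. We prove that this is nearly the best possible use of that information, even in a large fixed dimension. On every polytope $\C$ of dimension $n\ge14$ and for all large $T$, every randomized method that observes only the solution sets of the subproblems at $T$ points has worst-case error at least $L\diam(\C)^2\,T^{-1-b/n}$, where $b$ is an absolute constant. On the $\ell_1$-ball and on a group-norm ball, a dimension below $\log T$ suffices to match the Frank--Wolfe rate up to logarithmic factors. For smooth convex functions, the same information yields relative accuracy $\varepsilon$ after $\mathcal{O}_n(\log^n(1/\varepsilon))$ queries on the cube and $\mathcal{O}(n^2\log^5(n/\varepsilon))$ queries on the group-norm ball. On these two sets, therefore, star-convex minimization is exponentially harder than convex minimization for this oracle. The lower bounds do not apply to methods that use function values or exact gradients.
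\end{abstract}

\section{Introduction}

The Frank--Wolfe algorithm~\cite{FW} minimizes a smooth function $f$ over a compact convex set $\C$ by moving from the current point $x$ towards a minimizer $p(x)$ of $\ip{\nabla f(x)}{\cdot}$ on $\C$. When the stepsizes are fixed in advance~\cite{DH}, it needs nothing about $f$ except the points $p(x)$. On the cube, $p(x)$ gives the signs of the partial derivatives. On the $\ell_1$-ball, it gives the position and sign of the largest one in absolute value. For convex $f$, this is enough for an error $\mathcal{O}(1/T)$ after $T$ steps. D\'iaz Mill\'an, Ferreira and Ugon~\cite{DFU} showed that the same rate holds for the \emph{star-convex} functions of Nesterov and Polyak~\cite{NP}, and concluded that the method keeps its optimal complexity beyond convexity.

In this work, we ask whether the rate is optimal for the information the method uses, and whether star-convex functions are as easy as convex ones for that information. The classical lower bounds~\cite{GN,Jaggi,Lan}, like the recent one in~\cite{Pokutta}, use a dimension at least proportional to $T$, and the bound of~\cite{CC} concerns one particular algorithm. In low dimension one would expect a much faster method, since cutting planes~\cite{Levin,Newman} converge linearly, even when the gradient is read one bit at a time~\cite{BKM}. One would also expect convexity to matter little: star-convex functions admit accelerated methods~\cite{HSS,MR}, and can be minimized with polylogarithmic dependence on the accuracy from function values alone~\cite{LV}.

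Both expectations fail. Our main result, Theorem~\ref{th:lower}, says that on \emph{every} polytope of dimension $n\ge14$, a method that sees a smooth star-convex function only through its linear subproblems cannot guarantee a rate better than $T^{-1-\mathcal{O}(1/n)}$. The method may be randomized, may know the polytope, and may query any point. Thus, for each $\delta>0$, the Frank--Wolfe exponent is within $\delta$ of optimal in a dimension that depends only on $\delta$. Theorem~\ref{th:convex} shows that, on the cube and on a group-norm ball, where the lower bound also holds, polylogarithmically many queries suffice for convex functions.

The proof splits the variable as $x=(y,z)$. The gradient in $z$ points away from the minimizer, but it is small, and the linear subproblem ignores it unless $y$ is almost stationary for a non-convex function $h$. The growth in $z$ compensates for the non-convexity of $h$, so the objective can be made star-convex. On a general polytope there is a further obstacle: bisection locates the boundaries between the answers of the oracle to any precision, and these boundaries move with the hidden gradient. We modify the function so that they do not move at all.

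Lower bounds for stationary points in low dimension go back to Vavasis~\cite{Vavasis}; see also~\cite{BM,HZ}. Zhou, Liu and Suzuki~\cite{ZLS} recently proved that gradient descent is optimal for that problem in dimension seven; see also~\cite{Fixed}. We do not improve these results. We need a hard function with additional bounds on its gradient and on the size of its non-convex region, so we construct one. It uses the hidden-path idea of~\cite{Aldous,Vavasis,BM} at several scales.

The paper proceeds as follows. Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:problem} describes the oracle and states the two theorems. Section~\ref{sec:mask} constructs $h$, and Section~\ref{sec:star} proves the lower bound. Section~\ref{sec:convex} treats convex functions, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

The norm $\|\cdot\|$ is Euclidean, $\Ball(c,r)$ is a closed ball, and $t_+=\max\{t,0\}$. Let $\hub_r(s)=\int_0^s\min\{t,r\}\,dt$. For a closed convex set $K$, the function $\hub_r(\dist(\cdot,K))$ is the Moreau envelope of $r\dist(\cdot,K)$, so it is convex with $1$-Lipschitz gradient. For a parameter $M\ge100$, the symbol $M^{\mathcal{O}(1)}$ denotes a quantity bounded by a power of $M$ whose exponent is an absolute constant.

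\begin{definition}[\cite{NP,DFU}]
A function $f$ is \emph{star-convex} on a convex set $\C$ if it has a minimizer on $\C$, and every minimizer $x^*$ satisfies $f(\lambda x^*+(1-\lambda)x)\le\lambda f(x^*)+(1-\lambda)f(x)$ for all $x\in\C$ and $\lambda\in[0,1]$.
\end{definition}

\begin{lemma}\label{le:crit}
Let $f:\R^n\to\R$ be of class $C^1$, with $f(x^*)=0$ and $f>0$ elsewhere. If $\ip{\nabla f(x)}{x-x^*}\ge f(x)$ for all $x$, then $f$ is star-convex on every convex set containing $x^*$.
\end{lemma}
\begin{proof}
The function $t\mapsto f(x^*+t(x-x^*))/t$ has nonnegative derivative on $(0,1]$.
\end{proof}

\begin{lemma}\label{le:gap}
Let $\nabla f$ be $L$-Lipschitz on a compact convex set $\mathcal{A}$, with $L\diam(\mathcal{A})^2\le1$. If $x\in\mathcal{A}$ and $f(x)\le\min_{\mathcal{A}}f+\delta$ with $0<\delta\le1$, then $\ip{\nabla f(x)}{x-x'}\le2\sqrt\delta$ for all $x'\in\mathcal{A}$.
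\end{lemma}
\begin{proof}
The descent lemma at $x+\sqrt\delta(x'-x)$ gives $\sqrt\delta\,\ip{\nabla f(x)}{x-x'}\le\delta+\delta/2$.
\end{proof}

\section{The optimization problem}\label{sec:problem}

We consider the problem $f^*=\min_{x\in\C}f(x)$, where $\C\subset\R^n$ is compact and convex with nonempty interior, and $f:\R^n\to\R$ is of class $C^1$ and satisfies
\begin{itemize}
\item[{\bf(A)}] $\nabla f$ is $L$-Lipschitz on $\C$.
\end{itemize}
For $g\in\R^n$, let $F(g)=\argmin_{p\in\C}\ip gp$ be the optimal face.

\begin{definition}
The \emph{Frank--Wolfe oracle} of $f$ answers a query $x\in\R^n$ with the set $F(\nabla f(x))$. A \emph{method with $T$ queries} knows $\C$ and $L$, makes $T$ adaptive and possibly random queries, and returns a point $\hat x$. It has no other access to $f$.
\end{definition}

Returning the whole face covers every tie-breaking rule that depends only on the face. Our upper bounds use just one arbitrary point $p(x)\in F(\nabla f(x))$.

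The Frank--Wolfe algorithm $x^{k+1}=x^k+\lambda_k(p(x^k)-x^k)$ with $\lambda_k=2/(k+2)$ is such a method. If $f$ is star-convex, then $f(x)-f^*\le\ip{\nabla f(x)}{x-p(x)}$ on $\C$. As in~\cite{DFU}, the errors $e_k=f(x^k)-f^*$ then satisfy $e_{k+1}\le(1-\lambda_k)e_k+\lambda_k^2L\diam(\C)^2/2$, and hence
\begin{equation}\label{eq:fw}
f(x^T)-f^*\le\frac{2L\diam(\C)^2}{T+2},\qquad T\ge1.
\end{equation}
Besides polytopes, we consider for even $n$ the group-norm ball
\[
\mathcal{G}_n=\{(y,z)\in\R^{n/2}\times\R^{n/2}:\ \|(y,z)\|+\|z\|\le1\}.
\]

\begin{theorem}\label{th:lower}
There is an absolute constant $b$ with the following property. Let $n\ge14$, and let $\C\subset\R^n$ be an $n$-dimensional polytope or the set $\mathcal{G}_n$. There is $T_0=T_0(\C)$ such that, for every $L>0$, every $T\ge T_0$ and every method with $T$ queries, some function $f$ satisfies {\bf(A)}, is star-convex on $\R^n$ with a unique minimizer, which lies in $\C$, and gives
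\[
f(\hat x)-f^*\ge\frac{L\diam(\C)^2}{T^{1+b/n}}
\]
with probability at least $9/10$. For the $\ell_1$-ball and for $\mathcal{G}_n$, one can take $T_0=n^n$.
\end{theorem}

\begin{theorem}\label{th:convex}
Let $f$ be convex and satisfy {\bf(A)}. Put $\Delta=L\diam(\C)^2+\diam(\C)\max_\C\|\nabla f\|$, and let $0<\varepsilon\le1/2$. A deterministic method with queries in $\C$ finds $\hat x\in\C$ with $f(\hat x)-f^*\le\varepsilon\Delta$ using
\begin{itemize}
\item[(i)] $\mathcal{O}_n(\log^n(1/\varepsilon))$ queries if $\C=[-1,1]^n$;
\item[(ii)] $\mathcal{O}(n^2\log^5(n/\varepsilon))$ queries if $\C=\mathcal{G}_n$.
\end{itemize}
\end{theorem}

The functions in Theorem~\ref{th:lower} have a stationary point in $\C$, so $\Delta\le2L\diam(\C)^2$ for them. The two theorems therefore measure the error on the same scale. The lower bound also holds for the duality gap at a feasible output, since the gap dominates the error.

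\begin{remark}
Let $n$ be the largest even integer with $n^n\le T$. Then $T^{b/n}\le(n+2)^{2b}$. Hence, on the $\ell_1$-ball and on $\mathcal{G}_n$, the bound~\eqref{eq:fw} is optimal up to a factor $(\log T)^{\mathcal{O}(1)}$ in dimension $\mathcal{O}(\log T/\log\log T)$.
\end{remark}

\begin{remark}
On a zonotope $\sum_j[-a_j,a_j]$, the oracle reveals the sign of each $\ip{a_j}{\nabla f(x)}$. Finitely many such signs determine the direction of the gradient to any prescribed number of bits. That number affects $T_0$, but not the exponent in Theorem~\ref{th:lower}.
\end{remark}

\section{A function with hidden stationary points}\label{sec:mask}

In this section we prove the following proposition. Its essential feature is that the exponent $a$ does not depend on $J$.

\begin{proposition}\label{pr:mask}
There is an absolute constant $a\ge2$ with the following property. Let $J\ge1$, $m\ge2J+3$ and $M\ge100J$ be integers, and put $\eta=M^{-a}$ and $R=M^{J+a}$. There is a random $C^1$ function $h:\R^m\to\R$ such that:
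\begin{itemize}
\item[(i)] $h(0)=0$, $\|\nabla h\|\le2$, and $\nabla h$ is $2$-Lipschitz;
\item[(ii)] $\|\nabla h(y)-y/\|y\|\|\le1/10$ whenever $\|y\|\ge R$;
\item[(iii)] if an algorithm evaluates $\nabla h$ at $M^J$ adaptively chosen points, then the probability that $\|\nabla h\|<\eta$ at one of them is at most $1/50$.
\end{itemize}
\end{proposition}

\subsection{The construction}

Write $y=(t,w)\in\R\times\R^{m-1}$ and regard $t$ as time. We build a function $W(t,w)\ge0$ whose maximum over $w$ grows at rate $2$. Then $t-W$ decreases along a narrow random valley, and increases with $t$ away from it.

Put $s_i=M^i$ and $S=s_J$. For a center $c$, a width $s>0$ and a radius $r\ge0$, let
\[
\Phi_{c,s,r}(w)=\bigl(1-s^{-2}(\|w-c\|-r)_+^2\bigr)_+^2.
\]
This function equals $1$ on its \emph{top} $\Ball(c,r)$ and has support $\Ball(c,r+s)$. We call $\phi_{c,s}=\Phi_{c,s,0}$ a \emph{peak} and $\Pi_{c,s}=\Phi_{c,s,s}$ a \emph{plateau}.

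The function $W(t,\cdot)$ changes through a sequence of operations. Between operations, it is the sum of one term $B\phi_{c,s}$ and a stack of terms of the form $A\Pi$. The coefficients are called heights. An operation of level $i$ lasts $s_i$ units of time. Let $\tau\in[0,s_i]$ be the time since it began, and put $\chi=3(\tau/s_i)^2-2(\tau/s_i)^3$. There are three operations, and terms not mentioned stay unchanged.
\begin{description}
\item[Move to $c'$.] Replace $B\phi_{c,s}$ by $(B+2\tau)\,\phi_{(1-\chi)c+\chi c',\,(1-\chi)s+\chi s_i}$.
\item[Open.] Replace $B\phi_{c,s_i}$ by $(B-s_i)\Phi_{c,s_i,\chi s_i}+(s_i+2\tau)\phi_{c,s_i}$. At the end, the first term joins the stack.
\item[Close.] If $A\Pi$ is the last term of the stack, replace $A\Pi+B\phi_{c,s}$ by $(1-\chi)A\Pi+(B+2\tau+\chi A)\phi_{c,s}$. At the end, the first term is removed.
\end{description}
The procedure $\mathrm{Walk}(i,o)$ starts with the peak $3s_{i+1}\phi_{o,s_{i+1}}$. Its own operations have level $i$, and each point $c'$ is drawn afresh, uniformly from $\Ball(o,s_{i+1}/2)$.
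\begin{enumerate}
\item Repeat $M$ times: draw $c'$ and Move to $c'$; if $i\ge1$, then Open, run $\mathrm{Walk}(i-1,c')$, and Close.
\item Draw one more point $c'$ and Move to it.
\end{enumerate}
We run $\mathrm{Walk}(J-1,0)$ from time $S$, with an empty stack, and denote by $t_1$ the time at which it ends. For $t\le S$, put $W=B(t)\phi_{0,S}$, where $B(S)=3S$ and $B'(t)=2\min\{1,(t+3)_+\}$. Thus $B(t)\ge S-5\ge S/2$. For $t\ge t_1$, keep the last peak and let its height have derivative $2(1+t_1-t)_+$.

We record three facts.
\begin{itemize}
\item[(W1)] The duration $\ell_i$ of $\mathrm{Walk}(i,o)$ satisfies $\ell_0=M+1$ and $\ell_i=M(3s_i+\ell_{i-1})+s_i$. Hence $\ell_i\le4(i+1)s_{i+1}$. The heights of the peak and of the terms created during this walk add up to $3s_{i+1}$ plus twice the elapsed time, which is at most $Ms_{i+1}$.
\item[(W2)] These terms are supported in $\Ball(o,s_{i+1})$. This follows by induction from $s_{i+1}/2+2s_i\le s_{i+1}$ and, during a Move, from the convexity of the ball. Consequently, the center of the peak always lies in the top of every term, and $\phi_{c,s}\le\Pi$ during a Close.
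\item[(W3)] During an operation of level $i$, the changing terms have widths between $\max\{1,s_i/M\}$ and $Ms_i$. The height of the peak is at least its width. Its center and width satisfy $\|\dot c\|+|\dot s|\le5M$, because $\dot\chi\le3/(2s_i)$.
\end{itemize}
Finally, with the cone $\mathcal{L}=\{(t,w):\|w\|\le t\}$, define
\[
q(y)=t+\hub_4(\dist(y,\mathcal{L})),\qquad h_0=q-W.
\]

\subsection{Properties of the construction}

\begin{lemma}\label{le:smooth}
The function $W$ is of class $C^1$. The norm and the Lipschitz constant of $\nabla W$ are $M^{\mathcal{O}(1)}$.
\end{lemma}
\begin{proof}
The function $(\|w-c\|-r)_+^2$ has a gradient that is $\mathcal{O}(1)$-Lipschitz in $(w,c,r)$ for $r\ge0$. Hence $\Phi$ is $C^1$ in $(w,c,s,r)$, with first derivatives $\mathcal{O}(1/s)$ that are locally $\mathcal{O}(1/s^2)$-Lipschitz. By (W1) and (W3), every width is at least $1$, and every height is at most $M^3$ times the corresponding width. The first two time derivatives of all heights, centers, widths and radii are $\mathcal{O}(M^2)$. At most $J\le M$ terms are present at any time. This gives the bounds within each operation, and for $t\le S$ and $t\ge t_1$. At a junction $\dot\chi=0$, so $\partial_tW=2\phi_{c,s}$ from both sides.
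\end{proof}

\begin{lemma}\label{le:nostat}
If $\|\nabla h_0(t,w)\|<M^{-2}$, then $w$ lies in the support of the last peak.
\end{lemma}
\begin{proof}
Put $\epsilon=M^{-2}$. Let $B\phi$ be the peak at time $t$, with center $c$ and width $s$, and let $\varrho=\|w-c\|/s$. For $\varrho\le1$ we have $\phi=(1-\varrho^2)^2$ and $\|\nabla\phi\|=4\varrho(1-\varrho^2)/s$.

The projection onto $\mathcal{L}$ gives $\nabla q=(1-\alpha,\alpha'w/\|w\|)$ with $\alpha\ge\alpha'\ge0$, where $\alpha=\alpha'$ if $t\ge0$. If $\alpha<2$, then $\dist(y,\mathcal{L})<4$; in that case $\alpha\ge-t$, and either $\alpha=\alpha'$ or $\alpha'=\|w\|$.

\emph{Case $t\le S$.} Here $\|\nabla_wh_0\|=\alpha'+B\|\nabla\phi\|<\epsilon$ and $|1-\alpha-B'\phi|<\epsilon$. So $\alpha<2$, whence $t>-2$ and $B'=2$. Then $2\phi<1+\epsilon$, which forces $\varrho\ge1/2$. In particular $\|w\|>\epsilon>\alpha'$, so $\alpha=\alpha'<\epsilon$. Now $2\phi>1-2\epsilon$, so $1-\varrho^2\ge1/2$. It follows that $B\|\nabla\phi\|\ge1/2$, a contradiction.

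\emph{Case $t\ge S$ and $\|w\|>S$.} Here $W$ vanishes and $\|\nabla q\|\ge1/2$, a contradiction.

\emph{Case $S\le t\le t_1$ and $\|w\|\le S$.} Here $\nabla q=(1,0)$. By (W2), the $w$-gradient of every term has a nonnegative inner product with $c-w$. Therefore the $w$-gradient of each term centered at $c$ has norm at most $\|\nabla_wW\|<\epsilon$. Write $\partial_tW=2\phi+e$. During a Move, $|e|\le5M\epsilon$ by (W3). During an Open, $0\le e\le3\epsilon/2$. During a Close, $e=-A\dot\chi(\Pi-\phi)$, where $A\dot\chi\le2M^2$. In all three cases,
\[
-5M\epsilon-2M^2(1-\phi)\le e\le5M\epsilon,\qquad |1-2\phi-e|<\epsilon .
\]
Thus $2\phi\ge0.9$ and $1-\varrho^2\ge1/2$. Since $B\ge s$, we get $2\varrho\le B\|\nabla\phi\|<\epsilon$, and so $1-\phi\le\epsilon^2/2$. Then $2\phi+e\ge2-\epsilon^2-5M\epsilon-M^2\epsilon^2>1+\epsilon$, a contradiction.

In the remaining case, $t>t_1$ and $\|w\|\le S$, we have $\nabla h_0=(1,0)$ outside the support of the last peak.
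\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mask}]
By Lemma~\ref{le:smooth}, we can choose $a$ so that, with $G=M^{a-2}$, the norms and Lipschitz constants of $\nabla W$ and $\nabla h_0$ are at most $G/10$. Define
\[
h(y)=\frac{h_0(y)-h_0(0)}{G}+\hub_1\bigl((\|y\|-R+1)_+\bigr).
\]
Items (i) and (ii) follow at once.

We have $\nabla W=0$ for $\|w\|>S$ and $\partial_tW=0$ for $|t|>MS$. Hence $|\ip{\nabla W}{y}|\le GMS=R/M$. With $d=\dist(y,\mathcal{L})$ we have $\|y\|\le\sqrt2(t+d)+d$. By convexity, $\ip{\nabla q}{y}\ge q(y)\ge t+4d-8\ge\|y\|/2-8$. So for $\|y\|\ge R-1$ the radial derivative of $h$ is at least $1/(4G)>\eta$. By Lemma~\ref{le:nostat}, $\|\nabla h(t,w)\|<\eta$ is possible only when $w$ is in the support of the last peak.

To prove (iii), list the points drawn as $c_1,\dots,c_N$, in order of time; note that $N>M^J$. Let $\sigma_j$ be the width with which the peak arrives at $c_j$. Then $c_j=o_j+\xi_j$, where $o_j$ is $0$ or an earlier point, and the $\xi_j$ are independent and uniform in $\Ball(0,M\sigma_j/2)$. All times, heights and widths are deterministic.

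Fix $(t,w)$ and consider the formula for $W$ valid just after time $t$. The \emph{index} of a term is the largest $j$ such that $c_j$ enters it. We claim that a term of index $j\ge2$ contains $w$ in its support with probability at most $(4/M)^{m-1}$, even after conditioning on all $\xi_l$ other than $\xi_{j-1}$ and $\xi_j$. A term centered at $c_j$ is supported in $\Ball(c_j,2\sigma_j)$, and the claim follows by comparing volumes. The only other possibility is a moving peak, with center $(1-\chi)c_{j-1}+\chi c_j$ and width at most $2\max\{(1-\chi)\sigma_{j-1},\chi\sigma_j\}$. In its center, $\xi_j$ has coefficient $\chi$, and $\xi_{j-1}$ has coefficient $1-\chi$ or $1$. We compare volumes for the variable that corresponds to the maximum.

Now run the algorithm with a modified oracle, which answers the $k$th query after deleting all terms of index greater than $k$. The $k$th query is then independent of $\xi_k,\xi_{k+1},\dots$. The probability that some query meets the support of a deleted term, or has $w$ in the support of the last peak, is at most
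\[
M^J(J+1)(4/M)^{2J+2}\le(J+1)/M\le1/50.
\]
Outside this event, the modified run coincides with the true run, and $\|\nabla h\|\ge\eta$ at all queries.
\end{proof}

\section{Star-convex functions with a hidden minimizer}\label{sec:star}

Throughout this section, $\C$ is as in Theorem~\ref{th:lower}, and
\[
m=\lfloor n/2\rfloor,\qquad J=\lfloor(m-3)/2\rfloor\ge2,\qquad\beta=\eta/M.
\]
The objects $h$, $\eta$ and $R$ come from Proposition~\ref{pr:mask}. The next result adds to $h$ a slope around a point $\theta$ which the oracle does not detect.

\begin{proposition}\label{pr:hide}
There are an orthogonal decomposition $\R^n=Y\oplus Z$ with $\dim Y=m$, written $x=(y,z)$, and a number $M_0=M_0(\C)$ with the following property. For $M\ge\max\{M_0,100J\}$ there is $K=M^{\mathcal{O}(1)}$, $K\ge10$, such that for every $h$ and every $\theta\in Z$ some $C^1$ function $u:\R^n\to\R$ satisfies:
\begin{itemize}
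\item[(a)] $\bigl|u(x)-h(y)-\beta\|z-\theta\|\bigr|\le1$, $\|\nabla u\|\le K$, and $\nabla u$ is $K$-Lipschitz;
\item[(b)] $\ip{\nabla_yu}{y}\ge\|y\|/5$ if $\|y\|\ge2R$, and $\ip{\nabla_zu}{z-\theta}\ge\beta\|z-\theta\|/2$ if $\|z-\theta\|\ge10$;
\item[(c)] $F(\nabla u(x))=P_h(y)$ whenever $\|\nabla h(y)\|\ge\eta$. Here $P_h(y)$ is computed, by a rule that does not involve $\theta$, from $y$ and at most $M$ values of $\nabla h$, one of which is $\nabla h(y)$.
\end{itemize}
For the $\ell_1$-ball and for $\mathcal{G}_n$, one can take $M_0=n$.
\end{proposition}

\begin{proof}[Proof for the $\ell_1$-ball and for $\mathcal{G}_n$]
Let $y$ consist of the first $m$ coordinates. Take $u=h(y)+\beta(1+\|z-\theta\|^2)^{1/2}$ and $P_h(y)=F((\nabla h(y),0))$. Items (a) and (b) follow from Proposition~\ref{pr:mask}(i) and (ii). If $\|\nabla h(y)\|\ge\eta$, then $g=\nabla u(x)$ satisfies $\|g_z\|<\eta/n\le\|g_y\|_\infty$. On the $\ell_1$-ball, the optimal face depends only on the coordinates of largest absolute value, and these belong to $g_y$. On $\mathcal{G}_n$ we have $\ip gp\ge-\|g_y\|(\|p_y\|+\|p_z\|)\ge-\|g_y\|$, with equality throughout only at $p=(-g_y/\|g_y\|,0)$. This proves (c).
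\end{proof}

The next two subsections prove the proposition for an arbitrary polytope. A vertex $v$ belongs to $F(\nabla u(x))$ exactly when $\nabla u(x)$ is nonnegative on the cone $\mathcal{K}_v=\cone(\C-v)$. We shall prescribe the answers of the oracle first, and then make $u$ monotone along all paths that follow the corresponding cones. For this to work, such paths must not travel far without ascending. A periodic perturbation of the prescribed answers ensures this.

\subsection{Paths guided by a polytope}

For a face $F$ of $\C$, let $V_F$ be the linear span of $F-F$. Choose a generic subspace $Z$ of dimension $n-m$, so that each face satisfies $V_F\cap Z=\{0\}$ or $V_F+Z=\R^n$. Let $Y=Z^\perp$, identified with $\R^m$, and let $\pi$ be the orthogonal projection onto $Y$. A vector $g\in Y$ is orthogonal to $V_{F(g)}+Z$. Hence
\begin{equation}\label{eq:generic}
V_{F(g)}\cap Z=\{0\}\qquad\text{for all }g\in Y\setminus\{0\}.
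\end{equation}

Let $\zeta_0(t)=t(t-1)/2$ on $[0,1]$, extended by $\zeta_0(t+1)=-\zeta_0(t)$. This function is $C^1$ and $2$-periodic. Put $\zeta(y)=\sum_i\omega_i\zeta_0(y_i)$. We choose $\omega_i>0$ so that $\|\nabla\zeta\|\le1/8$, and so that each form $\sum_i\pm\omega_iy_i^2$ is nondegenerate on each subspace $\pi V_F$. This is possible because the determinants involved are finitely many nonzero polynomials in $\omega$.

A vertex $v$ is \emph{$\kappa$-optimal} for a vector $g$ if $\ip gv<\min_{p\in\C}\ip gp+\kappa$. For a unit vector $g\in Y$, a \emph{$(g,\kappa)$-path} is a polygonal path in $\R^n$ each of whose segments is assigned one of two kinds:
\begin{itemize}
\item[(1)] its direction lies in $\mathcal{K}_v$, where the vertex $v$ is $\kappa$-optimal for $g+\nabla\zeta(y)$ at every point $(y,z)$ of the segment;
\item[(2)] its direction is a unit vector $e\in Y$ with $\ip ge>1/2-\kappa$.
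\end{itemize}
We write $x=(y,z)$ and $x'=(y',z')$ for the first and last points of a path, and $\mu$ for the total length of its segments of the second kind.

\begin{lemma}\label{le:path}
There are $\kappa,c,\Lambda>0$, depending only on $\C$ and the choices above, such that for every unit vector $g\in Y$, every $(g,\kappa)$-path satisfies
\[
\ip g{x'-x}-\mu/4\ge c\|x'-x\|-\Lambda.
\]
\end{lemma}
\begin{proof}
First fix $g$, and put $H(y)=\ip gy+\zeta(y)$. The \emph{gain} of a path is $\Gamma=H(y')-H(y)-\mu/4$; it is additive under concatenation. The \emph{size} of a path is the diameter of its projection onto $Y$. The path \emph{lies over} a set if its projection is contained in that set. We always take $\kappa\le1/16$.

\emph{Step 1: a local inequality.} Fix $y_0\in Y$, and put $g_0=\nabla H(y_0)\ne0$, $F=F(g_0)$ and $V=V_F$. There is $c_1\in(0,1/32]$ such that $\ip{g_0}k\ge2c_1\dist(k,V)$ for all vertices $v\in F$ and all $k\in\mathcal{K}_v$. Indeed, each generator $v'-v$ of $\mathcal{K}_v$ either lies in $V$ or has a positive inner product with $g_0$. A direction of the second kind satisfies $\ip{g_0}e-1/4\ge1/16\ge2c_1\dist(e,V)$.

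Let $\varphi$ be a $C^1$ function on $Y$ that is constant along $\pi V$ and has $\nabla\varphi(y_0)=g_0$. Take a small ball $U$ around $y_0$ and a small $\kappa$. Then on $U$ every $\kappa$-optimal vertex for $\nabla H$ belongs to $F$, and $\|\nabla\varphi-g_0\|\le c_1$. Moreover, $\nabla\varphi-g_0$ is orthogonal to $V$. Summing over the segments, we find that every $(g,\kappa)$-path over $U$ satisfies
\begin{equation}\label{eq:local}
\varphi(y')-\varphi(y)-\mu/4\ge c_1\dist(x'-x,V).
\end{equation}
With $\varphi=\ip{g_0}\cdot$, this bounds $\mu$ and $\dist(x'-x,V)$ by a multiple of $\|y'-y\|$. By~\eqref{eq:generic}, the map $k\mapsto\|\pi k\|+\dist(k,V)$ is a norm. Since $\nabla H$ is periodic, compactness gives $r_0,C_0>0$ such that, for small $\kappa$,
\begin{equation}\label{eq:short}
\|x'-x\|+|\Gamma|\le C_0\|y'-y\|\qquad\text{for every $(g,\kappa)$-path of size at most }r_0.
\end{equation}

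\emph{Step 2: good sets.} Call a subset of $Y$ \emph{good} if for every $r>0$ there are $\gamma,\kappa>0$ such that every $(g,\kappa)$-path over it of size at least $r$ has gain at least $\gamma$. By~\eqref{eq:short}, for every $\epsilon>0$, all $(g,\kappa)$-paths over a good set have gain at least $-\epsilon$ once $\kappa$ is small. Call a point good if it has a good neighborhood.

A compact set of good points is good. To see this, cover it by finitely many good open sets. Choose $r'<r/2$ so that every ball of radius $r'$ centered in the compact set lies in one of them. Cut a path of size at least $r$ each time its projection reaches distance $r'$ from the previous cut. There is at least one complete piece. For small $\kappa$, each complete piece gains at least some $\gamma>0$, and the last piece gains at least $-\gamma/2$.

\emph{Step 3: every point is good.} The map $\nabla H$ is continuous, and it is affine on each cube of the integer grid. Intersecting the faces of these cubes with the preimages of the cones $\{g':F(g')\supset F\}$ gives a locally finite polyhedral complex covering $Y$. The face $F(\nabla H)$ is constant on the relative interior of each cell. We use downward induction on the dimension of the cell.

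Let $y_0$ lie in the relative interior of a cell with affine hull $y_0+E$, and keep the notation of Step 1. On that cell, $\nabla H(y)=g_0+Q(y-y_0)$ for some $Q=\operatorname{diag}(\pm\omega_i)$, and $\nabla H$ is orthogonal to $\pi V$. Hence $E\subset E':=(Q\pi V)^\perp$. By nondegeneracy, $Y=E'\oplus\pi V$. Let $P$ be the projection onto $E'$ along $\pi V$, and put
\[
\varphi(y)=H\bigl(y_0+P(y-y_0)\bigr).
\]
This function is constant along $\pi V$, and $\nabla\varphi(y_0)=P^{\top}g_0=g_0$. Choose a closed ball $U$ around $y_0$ over which~\eqref{eq:local} holds, and in which all points outside $y_0+E$ belong to relative interiors of cells of higher dimension. For $\rho>0$, the set $U_\rho=\{y\in U:\dist(y,y_0+E)\ge\rho\}$ is good, by the induction hypothesis and Step 2. It is empty for a cell of full dimension.

The projection $P$ fixes $E$, and $\dist(x'-x,V)\ge\|P(y'-y)\|/\|P\|$. So~\eqref{eq:local} gives $c_2,C_2>0$, independent of $\rho$, such that
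\begin{equation}\label{eq:near}
\Gamma\ge c_2\|y'-y\|-C_2\rho
\end{equation}
for every path over $U$ with $y$ and $y'$ within $2\rho$ of $y_0+E$.

Split a path over $U$ at the first and last times when its projection is within $\rho$ of $y_0+E$. The outer parts are trivial or lie over $U_\rho$, and~\eqref{eq:near} applies to the middle part. If there are no such times, the whole path lies over $U_\rho$. Choosing first $\rho$ and then $\kappa$, we conclude that for every $\epsilon>0$ all paths over $U$ have gain at least $-\epsilon$ when $\kappa$ is small.

Now let $r>0$, and fix $\rho<r/2$ with $C_2\rho\le c_2r/2$. Consider a path over $U$ of size at least $r$. If its projection stays within $2\rho$ of $y_0+E$, then~\eqref{eq:near} gives a subpath of gain at least $c_2r/2$. Otherwise, it has a subpath over $U_\rho$ of size at least $\rho$. In either case, for small $\kappa$, some subpath gains at least a fixed $\gamma>0$. After decreasing $\kappa$, each of the two remaining parts gains at least $-\gamma/4$. So $U$ is good.

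\emph{Step 4: conclusion.} By Steps 2 and 3 and periodicity, there are $\gamma,\kappa>0$ such that every $(g,\kappa)$-path with size in $[r_0/2,r_0]$ gains at least $\gamma$. Cut an arbitrary path each time its projection reaches distance $r_0/2$ from the previous cut. If there are $j$ complete pieces, then~\eqref{eq:short} gives $\Gamma\ge\gamma j-C_0r_0$ and $\|x'-x\|\le C_0r_0(j+1)$. Since $\zeta$ is bounded, the lemma follows for this $g$.

If $g'$ is close enough to $g$, every $(g',\kappa/2)$-path is a $(g,\kappa)$-path, and $|\ip{g'-g}{x'-x}|\le(c/2)\|x'-x\|$. Compactness of the unit sphere of $Y$ makes the constants uniform.
\end{proof}

\subsection{Fixing the answers of the oracle}

\begin{proof}[Proof of Proposition~\ref{pr:hide} for a polytope]
In this proof, constants in $\mathcal{O}_\C(\cdot)$ depend only on $\C$, and $M$ is large in terms of $\C$. Put $\lambda=\eta/M$. On the open set $\Omega=\{y:\|\nabla h(y)\|>\eta/2\}$, define
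\[
\hat g(y)=\frac{\nabla h(y)}{\|\nabla h(y)\|},\qquad \tilde g(y)=\hat g(y)+\nabla\zeta(y/\lambda).
\]
Take $\kappa,c,\Lambda$ from Lemma~\ref{le:path}. Call a polygonal path over $\Omega$ \emph{admissible} if each segment is of one of two kinds:
\begin{itemize}
\item[(1)] its direction lies in $\mathcal{K}_v$, where $v$ is $\kappa/2$-optimal for $\tilde g$ along the segment;
\item[(2)] its direction is a unit vector $e\in Y$, and $\|y\|>R$ and $\ip{\hat g(y)}e>1/2$ along the segment.
\end{itemize}
A single point of $\R^n$ also counts as an admissible path. We define $\mu$ as before.

\emph{Step 1: admissible paths ascend.} Put $\ell=4\lambda\Lambda/c$, and cut an admissible path each time it reaches distance $\ell$ from the previous cut. Consider one piece, starting at $(y_0,z_0)$, and let $\Delta x$ and $\Delta h$ be its increments. Along it, $\hat g$ differs from $\hat g(y_0)$ by $\mathcal{O}(\ell/\eta)=\mathcal{O}_\C(1/M)$. After scaling by $1/\lambda$, the piece is therefore a $(\hat g(y_0),\kappa)$-path, and
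\[
\ip{\hat g(y_0)}{\Delta x}-\mu/4\ge c\|\Delta x\|-c\ell/4.
\]
Multiply by $\|\nabla h(y_0)\|$. This number lies in $(\eta/2,2]$, and it is at least $4/5$ if the piece has $\mu>0$, by Proposition~\ref{pr:mask}(ii). The error in linearizing $h$ is at most $\ell^2$. Hence $\Delta h-\mu/5\ge3c\eta\ell/8-\ell^2\ge c\eta\ell/4$ on a complete piece, and $\Delta h-\mu/5\ge-\mathcal{O}_\C(\lambda)$ on the last piece. For the whole path,
\begin{equation}\label{eq:ascend}
h(y')-h(y)-\mu/5\ge\frac{c\eta}{4}\|x'-x\|-\mathcal{O}_\C(\lambda).
\end{equation}

\emph{Step 2: a monotone envelope.} Let $u^\circ(x)=h(y)+2\beta\|z-\theta\|$, and define
\[
\bar u(x)=\inf\{u^\circ(x')-\mu/5:\ \text{admissible paths starting at }x\}.
\]
For large $M$, both $2\beta$ and the error term in~\eqref{eq:ascend} are less than $c\eta/8$. It follows that $u^\circ-\mathcal{O}_\C(\lambda)\le\bar u\le u^\circ$, and that only paths with $\|x'-x\|\le1$ matter in the infimum. Small translations preserve admissibility, so $\bar u$ is upper semicontinuous, and hence measurable.

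By concatenation, $\bar u$ is nondecreasing along segments of the first kind, and it increases at rate at least $1/5$ along segments of the second kind. Suppose next that $\|z-\theta\|\ge10$, and let $e=(z-\theta)/\|z-\theta\|\in Z$. Within distance $3$ of $x$, the derivative of $u^\circ$ along $e$ is at least $\beta$. All translations in $Z$ preserve admissibility. Therefore $\bar u$ increases along $e$ at rate at least $\beta$ within distance $1$ of $x$.

Let $u_0$ be the convolution of $\bar u$ with a standard mollifier supported in the ball of radius $\delta=\lambda/M$. Then $|u_0-u^\circ|=\mathcal{O}_\C(\lambda)$. Since $\bar u$ is the sum of a $3$-Lipschitz function and a function bounded by $1$, the first two derivatives of $u_0$ are $\mathcal{O}_\C(\delta^{-2})=M^{\mathcal{O}(1)}$. Any lower bound on the rate of increase of $\bar u$ in a fixed direction on $\Ball(x,2\delta)$ passes to $u_0$ at $x$. Using the directions $y/\|y\|$ and $e$, we obtain
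\begin{equation}\label{eq:radial}
\ip{\nabla_yu_0}{y}\ge\|y\|/5\ \text{ if }\|y\|\ge2R,\qquad
\ip{\nabla_zu_0}{z-\theta}\ge\beta\|z-\theta\|\ \text{ if }\|z-\theta\|\ge10.
\end{equation}
If $\|\nabla h(y)\|\ge\eta$, then $\Ball(y,2\delta)\subset\Omega$, and $\tilde g$ varies by $\mathcal{O}_\C(1/M)$ on this ball. Using the directions in $\mathcal{K}_v$, we obtain in this case:
\begin{equation}\label{eq:valid}
\text{every vertex that is $\kappa/4$-optimal for $\tilde g(y)$ belongs to }F(\nabla u_0(x)).
\end{equation}

\emph{Step 3: removing extra ties.} Take a smooth function $\varpi\ge0$, with compact support in $(-1,1)^m$, whose integer translates sum to $1$. Put
\[
A(y)=\sum_{j\in\mathbb{Z}^m}\varpi(y/\lambda-j)\,\|\nabla h(\lambda j)\|,\qquad h_1(y)=h(y)+\lambda A(y)\zeta(y/\lambda).
\]
Since $\|\nabla h\|$ is $2$-Lipschitz, we have $A=\|\nabla h\|+\mathcal{O}_\C(\lambda)$, $\nabla A=\mathcal{O}_\C(1)$ and $\nabla^2A=\mathcal{O}_\C(1/\lambda)$. Hence $\nabla h_1$ is $M^{\mathcal{O}(1)}$-Lipschitz, and
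\begin{equation}\label{eq:h1}
\nabla h_1(y)=\nabla h(y)+\|\nabla h(y)\|\,\nabla\zeta(y/\lambda)+\mathcal{O}_\C(\lambda).
\end{equation}
The vector $\nabla h_1(y)$ is computed from at most $2^m+1\le M$ values of $\nabla h$. Define
\[
u(x)=\tfrac12\bigl(u_0(x)+h_1(y)\bigr),\qquad P_h(y)=F(\nabla h_1(y)).
\]
Item (a) follows from the bounds above. Item (b) follows from~\eqref{eq:radial}, because~\eqref{eq:h1} gives $\ip{\nabla h_1}y\ge\|y\|/2$ for $\|y\|\ge R$. Finally, let $\|\nabla h(y)\|\ge\eta$. By~\eqref{eq:h1}, $\nabla h_1(y)/\|\nabla h(y)\|=\tilde g(y)+\mathcal{O}_\C(1/M)$. So~\eqref{eq:valid} gives $P_h(y)\subset F(\nabla u_0(x))$. When the optimal faces of two linear functions meet, their intersection is the optimal face of the sum. Hence $F(\nabla u(x))=P_h(y)$, which is (c).
\end{proof}

\subsection{The lower complexity bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $M=\lceil T^{1/(J-1)}\rceil$. Choose $T_0$ so that $M$ is at least $100J$, $M_0$, and the ratio of the diameter of $\C$ to its inradius. Since $n/20\le J-1\le n/4$, the condition $T\ge n^n$ gives $M\ge n^4$, which suffices for the $\ell_1$-ball and for $\mathcal{G}_n$. We have
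\begin{equation}\label{eq:M}
T\le M^{J-1}\le2T,\qquad M\le T^{40/n},\qquad R\le M^{\mathcal{O}(1)}T.
\end{equation}

\emph{The objective.} Take $u$ from Proposition~\ref{pr:hide}, and put
\[
x^*=(0,\theta),\qquad\nu(x)=\bigl(\|y\|^2+\beta^2\|z-\theta\|^2\bigr)^{1/2},\qquad\nu_0=150KR.
\]
Proposition~\ref{pr:mask}(i) and (ii) give $0.9\|y\|-3R\le h(y)\le2\|y\|$. With (a) and (b), this yields
\[
0.9\,\nu-3R-1\le u\le\sqrt5\,\nu+1,\qquad\ip{\nabla u}{x-x^*}\ge\nu/5-5KR.
\]
Thus $u\le3\nu_0$ where $\nu\le\nu_0$, and
\begin{equation}\label{eq:far}
\nu/2\le u\le3\nu,\qquad\ip{\nabla u}{x-x^*}\ge\nu/6\qquad\text{where }\nu\ge\nu_0.
\end{equation}
Let $\sigma_1,\sigma_2:\R\to\R$ vanish at $0$ and have derivatives
\[
\sigma_1'(s)=\min\{1,(9-s/\nu_0)_+\},\qquad\sigma_2'(s)=\min\{1,(s/\nu_0-3)_+\}.
\]
Define
\[
\psi=\sigma_1(\nu)+\sigma_2(u),\qquad f=\psi^{24}.
\]
Where $\nu\le\nu_0$, the function $f$ equals the polynomial $\nu^{24}$. So $f$ is of class $C^1$, and it vanishes only at $x^*$. For $x\ne x^*$,
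\[
\ip{\nabla\psi}{x-x^*}=\sigma_1'(\nu)\,\nu+\sigma_2'(u)\ip{\nabla u}{x-x^*}\ge\nu/6\ge\psi/24.
\]
Indeed, both terms are nonnegative; the first equals $\nu$ if $\nu\le8\nu_0$; otherwise $\sigma_2'(u)=1$ by~\eqref{eq:far}; and $\psi\le4\nu$ everywhere. Hence $\ip{\nabla f}{x-x^*}\ge f$, and $f$ is star-convex on $\R^n$ by Lemma~\ref{le:crit}.

Put $r=9\nu_0/\beta$. If $\|z-\theta\|\ge r$, then $\nu\ge9\nu_0$, and so
\begin{equation}\label{eq:outside}
f(x)\ge R^{24},\qquad\nabla f(x)\text{ is a positive multiple of }\nabla u(x).
\end{equation}

\emph{The scale.} The oracle and the ratio $(f(\hat x)-f^*)/(L\diam(\C)^2)$ are unaffected by translating or dilating the variable, or by multiplying $f$ by a positive constant. We may therefore assume that $\Ball(0,Mr)\subset\C$ and $\diam(\C)\le M^2r=M^{\mathcal{O}(1)}R$. Draw $\theta$ uniformly from $Z\cap\Ball(0,Mr)$, independently of $h$. Then $x^*\in\C$ and $f^*=0$.

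On $\C$ we have $\psi\le4\diam(\C)$. Where $\nu\ge\nu_0$, the norm and the local Lipschitz constant of $\nabla\psi$ are $M^{\mathcal{O}(1)}$. Elsewhere $f=\nu^{24}$. Hence {\bf(A)} holds with a deterministic constant $L=M^{\mathcal{O}(1)}R^{23}$.

\emph{The simulation.} Run the method with the answers $P_h(y)$. This run evaluates $\nabla h$ at most $MT\le M^J$ times, and it is independent of $\theta$. By Proposition~\ref{pr:mask}(iii), with probability at least $49/50$ all its queries satisfy $\|\nabla h(y)\|\ge\eta$. The probability that a query or the output satisfies $\|z-\theta\|<r$ is at most $(T+1)M^{-\dim Z}\le1/50$.

Outside these two exceptional events, (c) and~\eqref{eq:outside} show that every answer is the true one. The true run then has the same output $\hat x$, and by~\eqref{eq:outside} and~\eqref{eq:M},
\[
\frac{f(\hat x)-f^*}{L\diam(\C)^2}\ge\frac{R^{24}}{M^{\mathcal{O}(1)}R^{25}}\ge\frac1{M^{\mathcal{O}(1)}T}\ge T^{-1-b/n}
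\]
for an absolute constant $b$. This event has probability at least $24/25$. By averaging, its probability is at least $24/25$ for some fixed pair $(h,\theta)$.
\end{proof}

\section{Iteration-complexity for convex functions}\label{sec:convex}

Convexity, unlike star-convexity, passes to every slice of the feasible set. This lets us minimize over a slice first, and then obtain a valid cut from the answer of the oracle. On the cube, this is classical nested bisection. We begin with a version of the center-of-gravity method that needs no function values.

Let $\mathcal{D}\subset\R^k$ be a convex body. Let $\varphi:\mathcal{D}\to\R$ be continuous, and $1$-Lipschitz on every segment of $\mathcal{D}$ when the segment is parametrized by $[0,1]$. A \emph{$\delta$-cut} at $\xi\in\mathcal{D}$ is a vector $g$ such that $\varphi(\xi')\ge\varphi(\xi)-\delta$ for all $\xi'\in\mathcal{D}$ with $\ip g{\xi'-\xi}\ge0$. A \emph{$\delta$-minimizer} is a point whose value is within $\delta$ of the minimum.

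\begin{lemma}\label{le:cuts}
Let $0<\delta\le1/2$, and suppose that a $\delta$-cut can be computed at any point.
\begin{itemize}
\item[(i)] A $2\delta$-minimizer of $\varphi$ on a given segment can be found with $\mathcal{O}(\log(1/\delta))$ cuts.
\item[(ii)] An $\mathcal{O}(k\sqrt\delta)$-minimizer of $\varphi$ on $\mathcal{D}$ can be found with $\mathcal{O}(k\log^2(1/\delta))$ cuts.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), bisect, each time discarding a half on which $\ip g{\xi'-\xi}\ge0$. The current interval always contains a $\delta$-minimizer on the segment: if a minimizer lies beyond an endpoint, the cut made at that endpoint shows that the endpoint is one. Stop when the interval has parameter length at most $\delta$.

For (ii), cut at successive centers of gravity, and return the current center if $g=0$. Each cut retains at most a fraction $1-1/e$ of the volume~\cite{Grunbaum}. Let $\xi^*$ be a minimizer. After $j=\mathcal{O}(k\log(1/\delta))$ cuts, a point of $\xi^*+\delta(\mathcal{D}-\xi^*)$ has been discarded, so one of the centers is a $2\delta$-minimizer. Go through the centers in order, applying (i) to the segment between the current point and the next center. The final error is at most $2\delta(j+1)=\mathcal{O}(k\sqrt\delta)$.
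\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Scale $f$ so that $\Delta=1$. Then Lemma~\ref{le:gap} applies on every compact convex subset of $\C$, and each function $\varphi$ below has the required Lipschitz property. We write $g=\nabla f(x)$ and $p=p(x)$.

(i) Each $g_j$ is a nonnegative multiple of $-p_j$. We show by induction that, with the last $n-j$ coordinates fixed, an $\varepsilon$-minimizer over the first $j$ can be found with $\mathcal{O}_j(\log^j(1/\varepsilon))$ queries. The case $j=0$ is trivial. Let $\varphi(t)$ be the minimum over the first $j-1$ coordinates when $x_j=t$. Put $\delta=\varepsilon/3$, and compute a $\delta^2/4$-minimizer $x$ of this inner problem. Convexity and Lemma~\ref{le:gap} give $\varphi(t')\ge f(x)-\delta+g_j(t'-t)$. So $-p_j$ is a $\delta$-cut at $t$. Lemma~\ref{le:cuts}(i), followed by one more inner minimization, completes the induction.

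(ii) Let $\mathcal{E}=\{(y,0):\|y\|\le1\}\subset\mathcal{G}_n$. If $p\notin\mathcal{E}$, the norm defining $\mathcal{G}_n$ is differentiable at $p$. Then $g$ is a nonnegative multiple of the known vector
\[
\bar g=-p/\|p\|-(0,p_z/\|p_z\|).
\]
If $p\in\mathcal{E}$, then $p$ minimizes $\ip g\cdot$ on $\mathcal{E}$. In both cases, $g_y$ is a nonnegative multiple of $-p_y$. For $c\in\mathcal{G}_n$ and $s\in[0,1]$, put
\[
\mathcal{A}(c,s)=sc+(1-s)\mathcal{E},\qquad\mathcal{A}(c)=\conv(\mathcal{E}\cup\{c\}).
\]
Fix a small $\delta>0$. We use three nested searches.

\emph{Minimizing over $\mathcal{A}(c,s)$.} For $\varphi(e)=f(sc+(1-s)e)$ on $\mathcal{E}$, the vector $-p_y$ is an exact cut. By Lemma~\ref{le:cuts}(ii), we find a $\delta$-minimizer with $\mathcal{O}(n\log^2(n/\delta))$ queries.

\emph{Minimizing over $\mathcal{A}(c)$.} Let $\varphi(s)=\min_{\mathcal{A}(c,s)}f$, and let $x$ be a $\delta$-minimizer on $\mathcal{A}(c,s)$. The minimum of $\ip g\cdot$ on $\mathcal{A}(c,s')$ is $s'\ip gc-(1-s')\|g_y\|$. Convexity and Lemma~\ref{le:gap} therefore give
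\[
\varphi(s')\ge f(x)-2\sqrt\delta+(s'-s)\bigl(\ip gc+\|g_y\|\bigr).
\]
If $p\in\mathcal{E}$, then $\ip gc\ge\ip gp=-\|g_y\|$, so the number $1$ is a $2\sqrt\delta$-cut at $s$. Otherwise, $\ip{\bar g}c+\|\bar g_y\|$ is such a cut. By Lemma~\ref{le:cuts}(i), we find a $5\sqrt\delta$-minimizer of $f$ on $\mathcal{A}(c)$ with $\mathcal{O}(\log(1/\delta))$ calls to the first search.

\emph{Minimizing over $\mathcal{G}_n$.} Let $\varphi(c)=\min_{\mathcal{A}(c)}f$, whose minimum over $c$ is $f^*$. Let $x$ be the output of the second search. Lemma~\ref{le:gap} gives $\ip g{x-x'}\le\gamma:=5\delta^{1/4}$ for all $x'\in\mathcal{A}(c)$. If $p\in\mathcal{E}$, then $f(x)-f^*\le\ip g{x-p}\le\gamma$, so $0$ is a $\gamma$-cut at $c$. Otherwise, suppose that $\ip{\bar g}{c'-c}\ge0$. Then $\ip g{x-x'}\le\gamma$ also holds on $\mathcal{A}(c')$, and hence $\varphi(c')\ge f(x)-\gamma$. So $\bar g$ is a $\gamma$-cut at $c$.

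By Lemma~\ref{le:cuts}(ii), $\mathcal{O}(n\log^2(1/\delta))$ calls to the second search yield a point with error $\mathcal{O}(n\delta^{1/8})$. Taking $\delta$ to be a small multiple of $(\varepsilon/n)^8$ gives the stated number of queries.
\end{proof}

\section{Conclusions}\label{sec:concl}

For smooth star-convex functions on any polytope of dimension $n\ge14$, the diminishing-stepsize Frank--Wolfe algorithm has the best possible exponent, up to $\mathcal{O}(1/n)$, among methods that see only the solutions of its linear subproblems. Although its rate is the same for convex and star-convex functions, the two problems differ for this oracle. On the cube and on $\mathcal{G}_n$, the first needs polylogarithmically many queries in $1/\varepsilon$, and the second needs polynomially many.

The restriction on the oracle cannot be dropped, since with exact values and gradients the center-of-gravity method converges linearly on star-convex functions too. In particular, Theorem~\ref{th:lower} does not cover the Armijo and Lipschitz-based rules of~\cite{DFU}, which use more information. We have not optimized $b$ or the threshold $n\ge14$, and for a general polytope $T_0$ comes from a compactness argument. We leave open whether the loss $b/n$ can be removed in some fixed dimension, and whether convex functions admit a polylogarithmic bound on every polytope.

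\end{document}
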